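# Convergence of the iterates of linearized $\ell_q$ penalty methods with unbounded penalty parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the linearized $\ell_q$ penalty method of El Bourkhissi and Necoara, $q\in(1,2]$, when its penalty parameter $\rho$ is driven to infinity, and ask whether the iterates converge to a single point. Suppose first that $\rho$ is multiplied by a constant whenever the stationarity residual falls below $\epsilon\rho^{-\gamma}$. For smooth subanalytic data satisfying LICQ, bounded iterates have finite length if $\gamma\le 1/(q-1)$. This threshold is exact: for every larger $\gamma$, the iterates can cycle forever on a polynomial problem with five variables and one linear constraint. If instead $\rho$ follows a schedule such as $\rho_k=k^a$, $0<a\le q$, then bounded iterates always have finite length, without any constraint qualification. This last result follows from a convergence theorem for descent on a time-dependent definable function.

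**Keywords:** nonconvex optimization, linearized $\ell_q$ penalty, warm start, finite length, o-minimal structures.

**Mathematics Subject Classification (2020):** 90C30, 90C26, 65K05, 03C64.

## 1. Introduction

Differentiable penalty methods for equality constrained optimization generally reach feasibility only as the penalty parameter tends to infinity. Their iterates therefore descend on a function that never stops changing. When the solutions are not isolated, as in factorized or overparametrized models, small residuals do not show that the iterates settle. We study this question for the linearized $\ell_q$ penalty (qLP) method.

*Related work:* El Bourkhissi and Necoara [1] introduced qLP. For fixed $\rho$, they proved that its limit points are critical for the penalty function, and they obtained $\epsilon$-first-order solutions with $\rho$ of order $\epsilon^{1-q}$. They also proposed increasing $\rho$ geometrically with warm starts [1, Algorithm 2], without analyzing the resulting sequence. For $q=2$ and fixed $\rho$, they proved convergence of the whole sequence in [2], using the Kurdyka–Łojasiewicz (KL) approach [3, 4]. The KL analyses of adaptive penalty and Lagrangian schemes in [5, 6] first show that the penalty parameter becomes constant.

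For unbounded penalty parameters, complexity bounds such as [7, 8] control residuals. Convergence of the iterates is known for convex problems [9]. Łojasiewicz-type theorems for perturbed descent [10, 11] need perturbations that decay quickly, which a slowly growing penalty does not provide. Paths of exact critical points have been studied for polynomial data [12], but a warm-started method need not stay on one such path. The nonconvergent paths of [13] use specially constructed smooth convex functions.

The closest result to our time-dependent theorem is that of Daniilidis and Drusvyatskiy [14]: a point swept by a bounded definable moving set travels a finite distance. We use discrete versions of their argument and of the description of the KL property by sublevel sets in [15].

*Contributions:* To our knowledge, the following results are new even for $q=2$.

(i) For the geometric scheme with inner tolerance $\epsilon\rho^{-\gamma}$, we prove convergence with finite length to a first-order solution when LICQ holds and $\gamma\le1/(q-1)$. The borderline case is exactly the relation between penalty and accuracy used in [1].

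(ii) For every $\gamma>1/(q-1)$, we give a coercive polynomial objective and a linear constraint for which the same scheme alternates between two solutions, from an open set of starting points. Thus solving the penalty problems more accurately can destroy convergence.

(iii) We prove that a single-loop version, with the dynamic regularization of [1], has finite length without any constraint qualification. The penalty may grow as slowly as $\log k$. The proof extends the KL convergence theorem to definable functions of both the point and the iteration counter, with no decay condition on the dependence on the counter.

Section 2 collects the assumptions and tools, and Section 3 states the two algorithms. Section 4 proves (i) and (iii), and Section 5 proves (ii). The lemmas are proved in the Appendix.

## 2. Problem formulation and preliminaries

Our problem is
$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad F(x)=0,\tag{1}$$
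where $F:\mathbb R^n\to\mathbb R^m$ has Jacobian $J_F$. We fix $q\in(1,2]$ and put $p=q/(q-1)$, so that $p-1=1/(q-1)$. The Euclidean norm is $\|\cdot\|$, and $v^{[a]}$ is the vector with entries $\operatorname{sign}(v_i)|v_i|^a$. We write
$$l_f(z;x)=f(x)+\langle\nabla f(x),z-x\rangle,\qquad l_F(z;x)=F(x)+J_F(x)(z-x),$$
and $\mathcal L(x,\lambda)=f(x)+\langle\lambda,F(x)\rangle$. For nonempty bounded sets, the excess $\operatorname{exc}(X,Y)=\sup_{x\in X}\operatorname{dist}(x,Y)$ satisfies the triangle inequality. The letters $c,C$ denote positive constants that do not depend on the iteration or on $\rho$ and may change from line to line.

**Assumption 2.1.** The functions $f$ and $F$ are of class $C^2$ and subanalytic, and $\bar f=\inf f$ is finite.

**Assumption 2.2** (LICQ on a compact set $\mathcal S$). There is $\sigma>0$ such that $\|J_F(x)^T\lambda\|\ge\sigma\|\lambda\|$ for all $x\in\mathcal S$ and $\lambda\in\mathbb R^m$.

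**Remark 2.1.** Polynomial, real analytic and semialgebraic functions are subanalytic. Assumption 2.2 is needed only in Section 4.1.

*Definable* means definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$. This structure contains $\exp$, $\log$, all real powers, and the restrictions of continuous subanalytic functions to closed balls. It is closed under first-order constructions, such as compositions, suprema and distances. A family indexed by $t$ is definable if it is jointly definable in $t$ and its other variables. We use three standard facts; see [16] for the first two and [17] for the third.

**(F1)** A definable family of nonempty sets has a definable selection.

**(F2)** For a definable family $g_t:\mathbb R\to\mathbb R$, there are an integer $N$ and definable functions $a_1(t)\le\dots\le a_N(t)$ such that $g_t$ is monotone on each component of $\mathbb R\setminus\{a_1(t),\dots,a_N(t)\}$. In particular, a definable function on a half-line is eventually monotone.

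**(F3)** If $g$ is $C^1$ and subanalytic and $K$ is compact, there are a finite set $\mathcal V\subset\mathbb R$ and $\alpha\in(0,1]$ such that $\operatorname{dist}(g(w),\mathcal V)\le C\|\nabla g(w)\|^{1+\alpha}$ on $K$. This is the Łojasiewicz gradient inequality applied on a finite cover of $K$.

**Definition 2.1.** A point $x^*$ is a *first-order solution* of (1) if $F(x^*)=0$ and $\nabla_x\mathcal L(x^*,\lambda^*)=0$ for some $\lambda^*$. A sequence has *finite length* if $\sum_k\|\Delta x_k\|<\infty$, where $\Delta x_k=x_k-x_{k-1}$.

## 3. Linearized $\ell_q$ penalty methods with increasing penalty

For $\rho\ge1$, the penalty function and its Gauss–Newton model are
$$\mathcal P_\rho(x)=f(x)+\frac\rho q\|F(x)\|_q^q,\qquad \bar{\mathcal P}_\rho(z;x)=l_f(z;x)+\frac\rho q\|l_F(z;x)\|_q^q.$$
A qLP step with parameters $\rho_k,\beta_k$ computes
$$x_k=\arg\min_z\Big\{\bar{\mathcal P}_{\rho_k}(z;x_{k-1})+\frac{\beta_k}2\|z-x_{k-1}\|^2\Big\},\qquad \lambda_k=\rho_k\,l_F(x_k;x_{k-1})^{[q-1]}.$$
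Fix $0<\underline\beta\le\bar\beta$. We call the step *admissible* if
$$\mathcal P_{\rho_k}(x_k)\le\bar{\mathcal P}_{\rho_k}(x_k;x_{k-1})+\frac{\beta_k}2\|\Delta x_k\|^2\tag{2}$$
and
$$\underline\beta\le\beta_k\le\bar\beta\, b_{\rho_k}(x_{k-1}),\qquad b_\rho(x)=\rho^{1/q}\big(1+\mathcal P_\rho(x)-\bar f\big)^{1/p}.\tag{3}$$
Inequality (2) is the acceptance test of [1]. Up to constants and the added $1$, $b_\rho$ is the dynamic rule shown there to guarantee (2); for $q=2$ see also [2, 18]. Backtracking therefore gives admissible steps when $\bar\beta$ is large enough. Our results hold for every sequence of admissible steps allowed by the algorithms below.

Strong convexity of the subproblem and (2) give, for all $z$,
$$\mathcal P_{\rho_k}(x_k)+\frac{\beta_k}2\|x_k-z\|^2\le\bar{\mathcal P}_{\rho_k}(z;x_{k-1})+\frac{\beta_k}2\|z-x_{k-1}\|^2.\tag{4}$$
In particular,
$$\frac{\beta_k}2\|\Delta x_k\|^2\le\mathcal P_{\rho_k}(x_{k-1})-\mathcal P_{\rho_k}(x_k).\tag{5}$$
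The optimality condition of the subproblem is
$$\nabla_x\mathcal L(x_{k-1},\lambda_k)=-\beta_k\Delta x_k,\tag{6}$$
so $\beta_k\|\Delta x_k\|$ is the stationarity residual. Our first method is [1, Algorithm 2], run indefinitely, with this residual as its inner stopping test.

> **Algorithm 1** (multi-stage qLP). Choose $x_0$, $\rho_1\ge1$, $\tau>1$ and $\epsilon,\gamma>0$. For $k=1,2,\dots$:
> 1. Take an admissible step with penalty $\rho_k$.
> 2. If $\beta_k\|\Delta x_k\|\le\epsilon\rho_k^{-\gamma}$, set $\rho_{k+1}=\tau\rho_k$. Otherwise set $\rho_{k+1}=\rho_k$.

*Stage* $j\ge1$ consists of the steps with penalty $\hat\rho_j=\tau^{j-1}\rho_1$. Every stage is finite. Indeed, in an infinite stage (3) and (5) would give bounded $\beta_k$ and $\sum\beta_k\|\Delta x_k\|^2<\infty$, so the test would be passed. We denote the last pair $(x_k,\lambda_k)$ of stage $j$ by $(\hat x_j,\hat\lambda_j)$.

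> **Algorithm 2** (single-loop qLP). Choose $x_0$ and a definable function $\rho:[1,\infty)\to[1,\infty)$ with $\rho(t)\to\infty$ and $\rho(t)=O(t^q)$. For $k=1,2,\dots$, take an admissible step with $\rho_k=\rho(k)$ and $\beta_k\ge\underline\beta\,b_{\rho_k}(x_{k-1})$.

Examples are $\rho(t)=t^a$ with $0<a\le q$, and $\rho(t)=1+\log t$. Although $\beta_k$ is unbounded and depends on the iterate, Algorithm 2 behaves like a proximal method with constant step for the normalized $q$-th root of the penalty function,
$$U_t(x)=\Big(\frac{1+\mathcal P_{\rho(t)}(x)-\bar f}{\rho(t)}\Big)^{1/q}.\tag{7}$$

**Lemma 3.1.** Let Assumption 2.1 hold and let the iterates of Algorithm 2 lie in a closed ball $\mathcal S$. There are $\kappa\ge1$ and $r>0$ such that, for all $k\ge1$ and $z\in\mathcal S$,
$$\|\Delta x_k\|^2\le\kappa^2\Big(\big(U_k(z)-U_k(x_k)\big)_++\|z-x_{k-1}\|^2\Big),\tag{8}$$
$$U_k(x_k)\le U_k(z)+\kappa^2\|z-x_{k-1}\|^2\qquad\text{if }\|z-x_{k-1}\|\le r/k.\tag{9}$$

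*Proof.* See Appendix.

## 4. Convergence analysis

### 4.1. Convergence of the multi-stage method

Put
$$\epsilon_j=\epsilon\hat\rho_j^{-\gamma},\qquad\eta_j=\hat\rho_j^{-1/(q-1)},\qquad L_j=\mathcal L(\hat x_j,\hat\lambda_j).$$
Both $\epsilon_j$ and $\eta_j$ decrease geometrically, and $\hat\rho_j\eta_j^q=\eta_j$.

**Lemma 4.1.** Let Assumption 2.1 hold, let the iterates of Algorithm 1 lie in a compact set satisfying Assumption 2.2, and let $\gamma\le1/(q-1)$. Then $(\hat\lambda_j)$ is bounded and, for some $\alpha\in(0,1]$,
$$\|\nabla_x\mathcal L(\hat x_j,\hat\lambda_j)\|=O(\epsilon_j),\qquad\|F(\hat x_j)\|=O(\eta_j+\epsilon_j^2),\qquad|L_j-L_{j-1}|=O(\epsilon_j^{1+\alpha}).$$
Moreover, both $\mathcal P_{\hat\rho_j}(\hat x_{j-1})$ and $\mathcal P_{\hat\rho_j}(\hat x_j)$ equal $L_j+O(\eta_j+\epsilon_j^{1+\alpha})$.

*Proof.* See Appendix.

**Theorem 4.1.** Under the hypotheses of Lemma 4.1, the iterates of Algorithm 1 have finite length and converge to a first-order solution of (1).

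*Proof.* The last step of stage $j$ has length at most $\epsilon_j/\underline\beta$, which is summable. Every other step of the stage fails the stopping test, so (5) gives
$$\|\Delta x_k\|\le\frac2{\epsilon_j}\big(\mathcal P_{\hat\rho_j}(x_{k-1})-\mathcal P_{\hat\rho_j}(x_k)\big).\tag{10}$$
By Lemma 4.1, these steps have total length $O(\eta_j/\epsilon_j+\epsilon_j^\alpha)$. This is summable if $\gamma<1/(q-1)$.

Now let $\gamma=1/(q-1)$, so that $\epsilon_j=\epsilon\eta_j$. By (5) and Lemma 4.1, the first step of stage $j$ has length $O(\sqrt{\eta_j})$, which is summable. Let $x'$ be the point it produces, and write $x=\hat x_{j-1}$ and $\lambda=\hat\lambda_{j-1}$. By Assumption 2.2, there is a vector $s$ with
$$F(x)+J_F(x)s=\eta_j\lambda^{[p-1]},\qquad\|s\|=O(\eta_j).$$
For this vector,
$$l_f(x+s;x)=L_{j-1}+\langle\nabla_x\mathcal L(x,\lambda),s\rangle-\eta_j\|\lambda\|_p^p,\qquad\hat\rho_j\|l_F(x+s;x)\|_q^q=\eta_j\|\lambda\|_p^p.$$
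The values $\mathcal P_{\hat\rho_j}(x)$ are bounded, so (3) bounds the regularization parameter of this step by $O(\hat\rho_j^{1/q})=O(\eta_j^{1/q-1})$. Taking $z=x+s$ in (4), we obtain
$$\mathcal P_{\hat\rho_j}(x')\le L_{j-1}-\frac{\eta_j}p\|\hat\lambda_{j-1}\|_p^p+O(\eta_j^{1+1/q}).$$
On the other hand, Young's inequality gives
$$\mathcal P_{\hat\rho_j}(\hat x_j)\ge L_j-\frac{\eta_j}p\|\hat\lambda_j\|_p^p.$$
By (10), the steps of stage $j$ other than the first and the last therefore have total length at most
$$\frac2{\epsilon p}\Big(\|\hat\lambda_j\|_p^p-\|\hat\lambda_{j-1}\|_p^p\Big)+O\big(\eta_j^\alpha+\eta_j^{1/q}\big).$$
The first term telescopes and the multipliers are bounded, so the length is again finite.

In both cases $x_k$ converges to some $x^*$. By Lemma 4.1, $F(x^*)=0$, and any limit point of $(\hat\lambda_j)$ is a multiplier for $x^*$. ∎

### 4.2. Descent on a time-dependent function

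In this subsection, $\mathcal S\subset\mathbb R^n$ is any nonempty bounded definable set and $U_t:\mathcal S\to\mathbb R$, $t\ge1$, is any definable family. We assume no continuity and no limit as $t\to\infty$. Write $S_t(u)=\{x\in\mathcal S:U_t(x)\le u\}$.

The first two lemmas are the discrete versions of ideas from [14] and [3, 15], respectively.

**Lemma 4.2.** If $(G_t)_{t\ge t_0}$ is a definable family of nonempty subsets of a bounded set, then $\sum_{k\ge t_0+1}\operatorname{exc}(G_{k-1},G_k)<\infty$.

*Proof.* See Appendix.

**Lemma 4.3.** There is a uniformly bounded definable family of nondecreasing functions $\varphi_t:\mathbb R\to\mathbb R$ such that, whenever $u\le v$ and $S_t(u)\ne\emptyset$,
$$\operatorname{exc}\big(S_t(v),S_t(u+t^{-4})\big)\le\varphi_t(v)-\varphi_t(u).$$

*Proof.* See Appendix.

The natural Lyapunov function is $\varphi_k(U_k(x_k))$. However, where $\varphi_k$ is steep, the change from $U_{k-1}$ to $U_k$ can increase it by a fixed amount. We therefore cap the slope of $\varphi_t$.

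**Lemma 4.4.** Let $\mu(t)>0$ be definable. There are a uniformly bounded definable family $\Phi_t:\mathbb R\to\mathbb R$ and definable functions $a_1(t),\dots,a_N(t)$ such that, for $u\le v$,
$$0\le\Phi_t(v)-\Phi_t(u)\le\min\Big\{\varphi_t(v)-\varphi_t(u),\ \frac{v-u}{\mu(t)}\Big\}.\tag{11}$$
The second inequality is an equality if $[u,v]$ contains no $a_i(t)$.

*Proof.* See Appendix.

**Theorem 4.2.** Let $(x_k)\subset\mathcal S$ satisfy (8) and (9) for some $\kappa\ge1$ and $r>0$, all $k\ge1$ and all $z\in\mathcal S$. Then $(x_k)$ has finite length.

*Proof.* *Step 1: the Lyapunov function.* Take $\varphi_t$ from Lemma 4.3, and put
$$G_t=\{(x,\varphi_t(U_t(x))):x\in\mathcal S\},\qquad\mu(t)=t^{-2}+\operatorname{exc}(G_{t-1},G_t)\quad(t\ge2).$$
Take $\Phi_t$ and $a_i(t)$ from Lemma 4.4 for this $\mu$. Fix $R>\operatorname{diam}\mathcal S$, and set
$$\vartheta(s)=\operatorname{sign}(s)\min\{R,\sqrt{|s|}\},\qquad\Theta_t(u)=\sum_{i=1}^N\vartheta(u-a_i(t)),\qquad\Psi_t=\Phi_t+\Theta_t.$$
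These functions are nondecreasing and uniformly bounded, and
$$\Theta_t(u+h)-\Theta_t(u)\le2N\sqrt h\qquad(h\ge0).\tag{12}$$
Finally, let
$$H_t=\big\{\big(x,\varphi_t(U_t(x)),\Phi_t(U_t(x)),\Theta_t(U_t(x))\big):x\in\mathcal S\big\},\qquad\nu(t)=\mu(t)+\operatorname{exc}(H_{t-1},H_t)\quad(t\ge3).$$
By Lemma 4.2, $\sum_k\nu(k)<\infty$. Since $\nu$ is eventually monotone by (F2), we also have $k\nu(k)\to0$.

*Step 2: two comparison points.* Fix $k$ so large that $\nu(k)\le r/k$. Write $\mu=\mu(k)$, $\nu=\nu(k)$ and $u_k=U_k(x_k)$. By the definition of $\mu$, there is $z\in\mathcal S$ with
$$\|z-x_{k-1}\|\le\mu,\qquad|\varphi_k(U_k(z))-\varphi_{k-1}(u_{k-1})|\le\mu.$$
By the definition of $\nu$, there is $w\in\mathcal S$ such that, with $v=U_k(w)$,
$$\|w-x_{k-1}\|\le\nu,\qquad|\psi_k(v)-\psi_{k-1}(u_{k-1})|\le\nu\quad\text{for }\psi=\varphi,\Phi,\Theta.\tag{13}$$
Put $\ell=\|\Delta x_k\|/(2\kappa)$. We claim that
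$$\ell\le\Psi_k(v)-\Psi_k(u_k)+C\nu.\tag{14}$$

*Step 3: the case $\ell\le2\nu$.* By (9), $u_k\le U_k(z)+\kappa^2\mu^2$. Using both upper bounds in (11), we get
$$\Phi_k(u_k)\le\Phi_k(U_k(z))+\kappa^2\mu\le\Phi_k(v)+|\varphi_k(U_k(z))-\varphi_k(v)|+\kappa^2\mu\le\Phi_k(v)+(2+\kappa^2)\nu.$$
By (9) again, $u_k\le v+\kappa^2\nu^2$, so (12) gives $\Theta_k(u_k)\le\Theta_k(v)+2N\kappa\nu$. Adding the two estimates proves (14).

*Step 4: the case $\ell>2\nu$.* Applying (8) to $w$ gives $v-u_k\ge4\ell^2-\nu^2\ge\ell^2$. Applying it to any $z'\in S_k(u_k+k^{-4})$ gives
$$2\ell\le k^{-2}+\|z'-x_{k-1}\|\le2\nu+\|z'-w\|.$$
Thus $w\in S_k(v)$ is at distance at least $\ell$ from $S_k(u_k+k^{-4})$, and Lemma 4.3 yields $\varphi_k(v)-\varphi_k(u_k)\ge\ell$.

If $[u_k,v]$ contains no $a_i(k)$, the equality case of (11) gives
$$\Phi_k(v)-\Phi_k(u_k)\ge\min\{\ell,\ell^2/\mu\}=\ell.$$
If it contains $a=a_i(k)$, then
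$$\Theta_k(v)-\Theta_k(u_k)\ge\vartheta(v-a)+\vartheta(a-u_k)\ge\min\{R,\sqrt{v-u_k}\}\ge\ell.$$
Since $\Phi_k$ and $\Theta_k$ are nondecreasing, (14) follows.

*Step 5: summation.* By (13) and (14), for all large $k$,
$$\frac{\|\Delta x_k\|}{2\kappa}\le\Psi_{k-1}(u_{k-1})-\Psi_k(u_k)+C\nu(k).$$
The functions $\Psi_k$ are uniformly bounded and $\nu(k)$ is summable, which proves the theorem. ∎

**Remark 4.1.** Conditions (8) and (9) both follow from the single inequality
$$U_k(x_k)+c\|\Delta x_k\|^2\le U_k(z)+C\|z-x_{k-1}\|^2\qquad(z\in\mathcal S).$$
This holds for proximal steps, and for sufficiently short gradient steps on uniformly smooth functions. For example, let $g_0,g_1$ be analytic and $a>0$. Gradient descent on $g_0+k^{-a}g_1$ has finite length whenever it stays in a ball and its constant step is at most the reciprocal of a common Lipschitz constant of the gradients there. The perturbation $k^{-a}$ need not be summable.

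### 4.3. Convergence of the single-loop method

**Theorem 4.3.** Let Assumption 2.1 hold. If the iterates of Algorithm 2 are bounded, then they have finite length. Their limit $x^*$ is a critical point of $\|F\|_q^q$. If $J_F(x^*)$ has full row rank, then $x^*$ is a first-order solution of (1).

*Proof.* The family (7) is definable on a closed ball containing the iterates. Finite length thus follows from Lemma 3.1 and Theorem 4.2.

Since $\sum\|\Delta x_k\|<\infty$, we have $k\|\Delta x_k\|\to0$ along a subsequence. As $\rho_k=O(k^q)$, also $\rho_k^{1/q}\|\Delta x_k\|\to0$ along it. On this subsequence,
$$U_k(x_{k-1})\le C\big(\rho_k^{-1/q}+\|F(x_{k-1})\|\big)\le C\big(\rho_k^{-1/q}+\|l_F(x_k;x_{k-1})\|\big).$$
The identity $b_{\rho_k}=\rho_kU_k^{q-1}$ and (3) give $\beta_k\le C(\rho_k^{1/q}+\|\lambda_k\|)$. By (6),
$$\|\nabla f(x_{k-1})+J_F(x_{k-1})^T\lambda_k\|=o(1+\|\lambda_k\|).\tag{15}$$
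Since $\lambda_k/\rho_k\to F(x^*)^{[q-1]}$, dividing (15) by $\rho_k$ shows that $J_F(x^*)^TF(x^*)^{[q-1]}=0$. Hence $x^*$ is critical for $\|F\|_q^q$.

If $J_F(x^*)$ has full row rank, this forces $F(x^*)=0$. Moreover, (15) then bounds $\lambda_k$ along the subsequence, and any of its limit points is a multiplier for $x^*$. ∎

**Remark 4.2.** The exponent $q$ in the growth condition cannot be increased. Take $f(x)=x_1^2/2$, $F(x)=x_2$, the starting point $(1,0)$, $\underline\beta>1$, and $\rho_k=k^a$ with $a>q$. Then $\sum1/\beta_k<\infty$, so the first coordinate tends to $\prod_k(1-1/\beta_k)>0$. The limit is not a first-order solution.

## 5. A cycling example

We now show that the threshold in Theorem 4.1 is exact. Fix $q\in(1,2]$, $\tau>1$ and $\gamma>1/(q-1)$. For an even integer $d$, put
$$\omega=(d-1)(q-1)-1,\qquad\chi=\tau^{1/\omega}.$$
Because $\gamma(q-1)>1$, we can choose $d$ so large that
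$$d>p+1,\qquad\chi<3/2,\qquad\gamma\omega\ge d+15.\tag{16}$$
The variables are $x=(y,t,u,z_1,z_2)\in\mathbb R^5$, and we write $z=(z_1,z_2)$. Define
$$e=y^2+u^2+\|z\|^2-1,\qquad A=u(z_2-tz_1)+t^4,\qquad B=t^2uz_1-t^4,$$
and
$$f(x)=-yt+\frac{t^d}d+\frac{e^2}4+\frac{t^d}2(A^2+B^2),\qquad F(x)=y.\tag{17}$$
The polynomial $f$ is coercive, and LICQ holds everywhere. Since $f\ge0$ on the feasible set, the points $x^\pm=(0,0,0,\pm1,0)$ are global solutions.

For a given $\rho$, set
$$\theta=\rho^{-1/\omega},\qquad Y=y/\theta^{d-1},\qquad T=t/\theta.$$
The first two terms of $f$ and the penalty drive $t$ to $\theta$. The last term of $f$ then prescribes the product $uz$, but not the signs of its factors. Each increase of $\rho$ rotates the prescribed direction slightly. We show that $u$ responds by changing sign before $z$ can follow the rotation, after which $z$ must travel to the opposite side of the unit circle.

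Let $\Omega_\theta^\pm$ be the set on which $\pm z_1>0$ and
$$|Y-1|<\theta,\quad|T-1|<\theta,\quad|e|<\theta^{d/2},\quad\Big|\frac u{z_1}\Big|<2\theta^2,\quad\Big|\frac{z_2}{z_1}-\theta\Big|<2\theta^2.$$
For small $\theta$ these sets are open and nonempty, and they shrink to $x^\pm$ as $\theta\to0$.

**Lemma 5.1.** Fix $\epsilon,\underline\beta,\bar\beta$. For all sufficiently large $\rho$, a stage of Algorithm 1 on (17) that has penalty $\rho$ and starts in $\Omega^\pm_{\chi\theta}$ stays in the ball $\|x\|\le2$ and ends in $\Omega^\mp_\theta$.

*Proof.* See Appendix.

**Theorem 5.1.** Let $q\in(1,2]$, $\tau>1$ and $\gamma>1/(q-1)$, and consider problem (17). For all $\epsilon,\underline\beta,\bar\beta$ and every sufficiently large $\rho_1$, there is a nonempty open set of starting points from which every run of Algorithm 1 is bounded and satisfies
$$\hat x_{2j}\to x^+,\qquad\hat x_{2j+1}\to x^-.$$

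*Proof.* Since $F$ is linear, (2) holds at every point of the ball $\|x\|\le2$ once $\beta_k$ exceeds a constant independent of $\rho$. Admissible steps therefore exist when $\rho_1$ is large.

Put $\theta_j=\hat\rho_j^{-1/\omega}$, so that $\theta_j=\chi\theta_{j+1}$, and take $x_0\in\Omega^+_{\chi\theta_1}$. By Lemma 5.1 and induction, $\hat x_j\in\Omega^-_{\theta_j}$ for odd $j$ and $\hat x_j\in\Omega^+_{\theta_j}$ for even $j$. The result follows because $\theta_j\to0$. ∎

**Remark 5.1.** In Theorem 4.3, definability of the schedule cannot be replaced by monotonicity. Run the example with $\beta_k=\underline\beta\,b_{\rho_k}(x_{k-1})$. Stage $j$ covers a distance of at least $1$. By (5) and the bound $E(x_0)=O(\theta^d)$ in the Appendix, its squared steps sum to $o(\hat\rho_j^{-1/q})$. By the Cauchy–Schwarz inequality, it has at least $\hat\rho_j^{1/q}$ steps for large $j$. The resulting schedule is nondecreasing and satisfies $\rho_k=O(k^q)$, yet the iterates diverge.

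## 6. Conclusions

Whether the qLP iterates converge depends on how the penalty parameter is increased. With geometric increases and inner tolerance $\epsilon\rho^{-\gamma}$, bounded runs converge on all smooth subanalytic problems satisfying LICQ if and only if $\gamma\le1/(q-1)$. With a definable schedule of growth $O(k^q)$, bounded runs converge without any constraint qualification. We have not estimated the rate at which the iterates approach their limit.

## Appendix

**Proof of Lemma 3.1.** Write $x=x_{k-1}$, $x^+=x_k$, $\rho=\rho_k$, $U=U_k$, $\Delta=\|\Delta x_k\|$ and $M=U(x)$. Then $b_\rho(x)=\rho M^{q-1}\ge1$, so $\beta_k/(\rho M^{q-1})\in[\underline\beta,\bar\beta]$. Dividing (5) by $\rho$ gives
$$U(x^+)^q+cM^{q-1}\Delta^2\le M^q.\tag{18}$$
We claim that every $z\in\mathcal S$ with $U(z)\le M$ satisfies
$$U(x^+)^q+cM^{q-1}\Delta^2\le U(z)^q+CM^{q-1}\|z-x\|^2.\tag{19}$$
If $\|z-x\|^2\ge M$, this follows from (18). Otherwise,
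$$\|F(z)\|_q\le q^{1/q}M,\qquad\|l_F(z;x)-F(z)\|_q\le C\|z-x\|^2\le CM.$$
The mean value theorem for $s\mapsto s^q$ then gives
$$\bar{\mathcal P}_\rho(z;x)-\mathcal P_\rho(z)\le C(1+\rho M^{q-1})\|z-x\|^2\le C\rho M^{q-1}\|z-x\|^2.$$
Insert this into (4), use $\|x^+-z\|^2\ge\frac12\Delta^2-\|z-x\|^2$, and divide by $\rho$. This proves (19).

For $U(z)\le M$, we have $U(z)^q-U(x^+)^q\le qM^{q-1}(U(z)-U(x^+))_+$, so (19) implies (8). For $U(z)>M$, (8) follows from the case $z=x$.

To prove (9), we may assume $U(z)<U(x^+)$, and hence $U(z)\le M$. The function $U$ is the $q$-norm of the vector
$$\big(\rho^{-1/q}(1+f-\bar f)^{1/q},\ q^{-1/q}F\big),$$
so it is Lipschitz on $\mathcal S$ uniformly in $\rho\ge1$. Also $M\ge\rho^{-1/q}\ge c/k$. For a small constant $r$, the condition $\|z-x\|\le r/k$ therefore implies $U(z)\ge M/2$. Then
$$U(x^+)^q-U(z)^q\ge q(M/2)^{q-1}\big(U(x^+)-U(z)\big),$$
and (19) gives (9). ∎

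**Proof of Lemma 4.1.** Let $k$ be the last step of stage $j$. Then $\|\Delta x_k\|=O(\epsilon_j)$ and $\beta_k\|\Delta x_k\|^2=O(\epsilon_j^2)$. By (6) and Assumption 2.2, $\sigma\|\hat\lambda_j\|\le\|\nabla f(x_{k-1})\|+\epsilon_j$, so the multipliers are bounded.

We have $l_F(x_k;x_{k-1})=\eta_j\hat\lambda_j^{[p-1]}$. Together with (6) and smoothness, this gives the bounds on $\nabla_x\mathcal L$ and $F$. By (2),
$$\hat\rho_j\|F(\hat x_j)\|_q^q\le\eta_j\|\hat\lambda_j\|_p^p+O(\epsilon_j^2).$$
Hence
$$\mathcal P_{\hat\rho_j}(\hat x_j)=L_j+O(\eta_j+\epsilon_j^2),\qquad\mathcal P_{\hat\rho_{j+1}}(\hat x_j)=L_j+O(\eta_j+\epsilon_j^2).\tag{20}$$
The penalty function decreases within a stage, so $L_j\le L_{j-1}+o(1)$.

Since $\eta_j=O(\epsilon_j)$, the full gradient $(\nabla_x\mathcal L,F)$ of $\mathcal L$ at $(\hat x_j,\hat\lambda_j)$ is $O(\epsilon_j)$. By (F3), $L_j=v_j+O(\epsilon_j^{1+\alpha})$ with $v_j$ in a finite set. The inequality $v_j\le v_{j-1}+o(1)$ shows that $v_j$ is eventually nonincreasing, and hence eventually constant. Thus $|L_j-L_{j-1}|=O(\epsilon_j^{1+\alpha})$, and the last assertion follows from (20). ∎

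**Proof of Lemma 4.2.** By (F1), choose a definable curve $\xi(t)\in G_t$ with
$$\operatorname{dist}(\xi(t),G_{t+1})\ge\tfrac12\operatorname{exc}(G_t,G_{t+1}).$$
Since $\xi(t+1)\in G_{t+1}$, we get $\operatorname{exc}(G_t,G_{t+1})\le2\|\xi(t+1)-\xi(t)\|$. Each coordinate of $\xi$ is bounded and eventually monotone, so the right side is summable over the integers. ∎

**Proof of Lemma 4.3.** Put $h=t^{-4}$. By (F1), choose $\xi_t(u)\in\mathcal S$ definably so that $\xi_t(u)\in S_t(u)$ whenever $S_t(u)\ne\emptyset$, and
$$\operatorname{dist}\big(\xi_t(u),S_t(u-h)\big)\ge\tfrac12\operatorname{exc}\big(S_t(u),S_t(u-h)\big)$$
whenever $S_t(u-h)\ne\emptyset$.

Let $\varphi_t(u)$ be twice the sum of the total variations of the coordinates of $\xi_t$ on $(-\infty,u]$. By (F2), these variations can be computed using partitions with a fixed number of points, independent of $t$ and $u$. Hence $\varphi_t$ is definable and uniformly bounded.

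If $S_t(u-h)\ne\emptyset$, then $\xi_t(u-h)\in S_t(u-h)$, so
$$\operatorname{exc}\big(S_t(u),S_t(u-h)\big)\le2\|\xi_t(u)-\xi_t(u-h)\|\le\varphi_t(u)-\varphi_t(u-h).$$
Given $u\le v$ with $S_t(u)\ne\emptyset$, choose the integer $i\ge0$ with $v-ih\in[u,u+h)$. Summing the last inequality over $i$ consecutive levels gives
$$\operatorname{exc}\big(S_t(v),S_t(u+h)\big)\le\operatorname{exc}\big(S_t(v),S_t(v-ih)\big)\le\varphi_t(v)-\varphi_t(u).\qquad∎$$

**Proof of Lemma 4.4.** Apply (F2) to $u\mapsto\varphi_t(u)-u/\mu(t)$. This gives the points $a_i(t)$ and complementary open intervals $I_0,\dots,I_N$. On each $I_i$, one of the nondecreasing functions $\varphi_t(u)$ and $u/\mu(t)$ has the smaller increment over every subinterval. Call it $\psi_i$, and define
$$\Phi_t(u)=\sum_{i=0}^N\operatorname{osc}\big(\psi_i;\,I_i\cap(-\infty,u]\big),$$
where the oscillation is the supremum minus the infimum, and is zero on the empty set.

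This family is definable and is bounded by the total oscillation of $\varphi_t$. For $u\le v$,
$$\Phi_t(v)-\Phi_t(u)=\sum_i\operatorname{osc}(\psi_i;I_i\cap[u,v]).$$
This gives (11), with equality on the right if $[u,v]$ lies in one $I_i$. ∎

**Proof of Lemma 5.1.** The problem is invariant under $(u,z)\mapsto(-u,-z)$, so we may assume that the stage starts in $\Omega^+_{\chi\theta}$. Number its iterates $x_0,x_1,\dots$. Asymptotic notation refers to $\theta\to0$ and is uniform over the starting point, the iterates and the admissible choices of $\beta_k$.

Put
$$h(Y,T)=\frac{|Y|^q}q-YT+\frac{T^d}d,\qquad W=\frac{t^d}2(A^2+B^2).$$
Since $d>p$, the function $h$ is coercive. Also, $\min_Yh=-|T|^p/p+T^d/d$ is smallest at $|T|=1$, so $h\ge h(1,1)$. Thus
$$E:=\mathcal P_\rho-\theta^dh(1,1)=\theta^d\big(h-h(1,1)\big)+\frac{e^2}4+W$$
is a sum of three nonnegative terms.

On the box $\mathcal B=[2^{2-d},2^{d-2}]\times[\frac12,2]$, the only critical point of $h$ is $(1,1)$. The Hessian there has positive diagonal and determinant $\omega>0$. Hence, with $\asymp$ denoting comparability up to constants,
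$$h-h(1,1)\asymp\|\nabla h\|^2\asymp(Y-1)^2+(T-1)^2\qquad\text{on }\mathcal B.\tag{21}$$

At $x_0$ we have $(Y,T)=(\chi^{d-1},\chi)+O(\theta)$, which lies in $\mathcal B$ by (16), and $E(x_0)=O(\theta^d)$. By (5), throughout the stage $(Y,T)$ is bounded, $e=o(1)$, $\|x_k\|\le2$, and the steps have length $o(1)$.

Write $g=\|\nabla\mathcal P_\rho\|$. Since $F$ is linear, (6) gives
$$\nabla\mathcal P_\rho(x_k)=\nabla f(x_k)-\nabla f(x_{k-1})-\beta_k\Delta x_k,$$
so $g(x_k)\le C\beta_k\|\Delta x_k\|$. By (5) and (16),
$$E(x_{k-1})-E(x_k)\ge\frac{c\,g(x_k)^2}{\beta_k},\qquad g=O(\theta^{d+15})\text{ at the last iterate}.\tag{22}$$

Finally, put $s=z_2-tz_1$, $s'=t^2z_1$ and $D=s^2+s'^2$. Then $A=us+t^4$ and $B=us'-t^4$, and direct expansion gives
$$\partial_uW=t^d\big(Du+t^4(s-s')\big),\qquad D(A^2+B^2)=(t^{-d}\partial_uW)^2+t^8(s+s')^2.\tag{23}$$

*Step 1: if an iterate has $(Y,T)\in\mathcal B$ and $|u|\le\theta$, then the next one has $(Y^+,T^+)\in\mathcal B$.*

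The subproblem is separable, and $\partial_tW=O(\theta^{d+1})$ at such a point. Therefore
$$(Y^+)^{[q-1]}+\beta\theta^{d-2}(Y^+-Y)=T-e\theta^{d-2}Y,\qquad T^+-T=\frac{\theta^{d-2}}\beta\big(Y-T^{d-1}+o(1)\big).$$
By (3), $\beta\theta^{d-2}=O(\rho^{1/q}\theta^{d-2})=O(\theta^{d/q-1})=o(1)$. The left side of the first equation is increasing in $Y^+$, so $Y^+=T^{p-1}+o(1)$. This lies in the required range because $p-1<d-2$.

The increment of $T$ is $o(1)$. It is positive near $T=\frac12$ and negative near $T=2$, because $2^{1-d}<2^{2-d}\le Y\le2^{d-2}<2^{d-1}$. This proves the claim.

*Step 2: a gradient inequality.* Call an iterate *high* if $E\ge\frac34\theta^{d+8}$, and *low* otherwise. Let $\mathcal R$ be the region
$$(Y,T)\in\mathcal B,\qquad z_1>0,\qquad|u/z_1|\le5\theta^2,\qquad|z_2/z_1-\chi\theta|\le5\theta^2.$$
We show that
$$g^2\ge c\,\theta^{d+2}E\qquad\text{at every high iterate in }\mathcal R.\tag{24}$$
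At an iterate in $\mathcal R$ we have $z_1=1+o(1)$, $u=O(\theta^2)$, $s=O(\theta)$, $A=O(\theta^3)$ and $B=O(\theta^4)$. Differentiating gives
$$\partial_tW=O(\theta^{d+5}),\qquad\nabla_zW=O(\theta^{d+5}),\qquad\partial_uW=t^dDu+O(\theta^{d+5}).\tag{25}$$

If $g\ge\theta^d$, then (24) follows from $E=O(\theta^d)$. Suppose that $g<\theta^d$. In the order $(y,t,u,z)$, the gradient is
$$\nabla\mathcal P_\rho=\big(\theta\,\partial_Yh+ey,\ \ \theta^{d-1}\partial_Th+\partial_tW,\ \ eu+\partial_uW,\ \ ez+\nabla_zW\big).$$
Using (25), we obtain in turn
$$|e|\le C(g+\theta^{d+5}),\qquad\|\nabla h\|\le C\theta^{1-d}(g+\theta^{d+5}),\qquad|\partial_uW|\le C(g+\theta^{d+7}).$$
By (21), $T=1+O(\theta)$. Hence $s=(\chi-1+o(1))\theta$, while $s'=O(\theta^2)$. It follows that $D\asymp\theta^2$ and $(s+s')^2/D=1+o(1)$.

Now bound the first term of $E$ by (21), the second by the estimate for $e$, and the third by (23). This gives
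$$E\le C\theta^{-d-2}g^2+\big(\tfrac12+o(1)\big)\theta^{d+8},$$
which implies (24) at a high iterate.

*Step 3: the stage reaches a low iterate in $\mathcal R$.* The point $x_0$ is in $\mathcal R$, and it is high by (21). Suppose that $x_0,\dots,x_{k-1}$ are high and in $\mathcal R$. By (22) and (24),
$$\prod_{i=1}^{k-1}\Big(1+\frac{c\theta^{d+2}}{\beta_i}\Big)\le\frac{E(x_0)}{E(x_{k-1})}=O(\theta^{-8}).$$
Since $\beta_i\ge\underline\beta$, taking logarithms yields
$$\sum_{i=1}^k\frac1{\beta_i}=O\big(\theta^{-d-2}\log(1/\theta)\big).\tag{26}$$

The update of $(u,z)$ is $(u,z)^+=(1-e/\beta)(u,z)-\beta^{-1}\nabla_{(u,z)}W$. For the ratios $a=u/z_1$ and $b=z_2/z_1$, the radial term cancels:
$$a^+-a=-\frac{\partial_uW-a\,\partial_{z_1}W}{\beta z_1^+},\qquad b^+-b=-\frac{\partial_{z_2}W-b\,\partial_{z_1}W}{\beta z_1^+}.$$
Here $z_1^+=1+o(1)$. By (25), $a^+=(1-\delta)a+O(\theta^{d+5}/\beta)$, where $\delta=t^dDz_1/(\beta z_1^+)\in[0,1]$, and $b^+=b+O(\theta^{d+5}/\beta)$.

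By (26), the quantities $|a|$ and $|b-\chi\theta|$ therefore grow by at most $O(\theta^3\log(1/\theta))$ between $x_0$ and $x_k$. They start below $2\chi^2\theta^2<\frac92\theta^2$. Together with Step 1, this shows that $x_k\in\mathcal R$.

At a high iterate in $\mathcal R$, (24) gives $g\ge c\theta^{d+5}$, so by (22) the stage cannot end there. Since the stage is finite, it has a first low iterate, and that iterate lies in $\mathcal R$.

*Step 4: from then on, $u$ is negative.* At a low iterate with $(Y,T)\in\mathcal B$, the decomposition of $E$ and (21) give
$$|Y-1|+|T-1|=O(\theta^4),\qquad e=O(\theta^{d/2+4}),\qquad A^2+B^2\le\tfrac74t^8.\tag{27}$$
Since $(A,B)-(t^4,-t^4)=u(s,s')$, it follows that $|u|\sqrt D\asymp\theta^4$. Moreover, $c\theta^4\|z\|^2\le D\le C$. Therefore
$$|u|\ge c\theta^4,\qquad|u|\,\|z\|\le C\theta^2.\tag{28}$$

At the first low iterate, $s=(\chi-1+o(1))\theta>s'$. If $u$ were nonnegative there, we would have
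$$A^2+B^2=Du^2+2t^4(s-s')u+2t^8\ge2t^8,$$
contrary to (27). So this iterate satisfies $(Y,T)\in\mathcal B$ and $-\theta\le u<0$.

These two properties persist. The next iterate is low, and it has $(Y,T)\in\mathcal B$ by Step 1. By (5), the step has length $O(\theta^{d/2+4})=o(\theta^4)$, so by (28) $u$ does not change sign. Finally, $u=o(1)$ implies $\|z\|=1+o(1)$, and (28) then gives $|u|=O(\theta^2)\le\theta$.

*Step 5: the last iterate.* Let $G=t^d(t^2B-tA,\ A)\in\mathbb R^2$. Then $\nabla_zW=uG$ and $\partial_uW=\langle z,G\rangle$, so
$$u\nabla_z\mathcal P_\rho-(\partial_u\mathcal P_\rho)z=(u^2I-zz^T)G.$$
The smallest singular value of this matrix is $u^2\ge c\theta^8$. By (22), $G=O(\theta^{d+7})$ at the last iterate, and hence $A=O(\theta^7)$ and $B=O(\theta^5)$. Consequently,
$$uz_1=(1+o(1))\theta^2,\qquad us=-(1+o(1))\theta^4.$$
Since $u<0$, we conclude that $z_1<0$. Dividing the two relations and using (27) gives $z_2/z_1=\theta-(1+o(1))\theta^2$. Hence $z_1=-1+o(1)$ and $u/z_1=(1+o(1))\theta^2$. Together with (27), this places the last iterate in $\Omega_\theta^-$. ∎
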